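# Private Taxonomies Determine Their Latent Entities: Sharp Thresholds for Anonymous Merges and Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated clients may label the same latent entities with unshared words that permute, merge, or split them. The existing recovery guarantee for this setting is local. It assumes that the entities are separated, that their number is known, and that every word has already been decomposed into pure components. We give a global theory that assumes linearly independent entities instead. It uses the fact that an entity assigned to one word of a client is absent from that client's other words.

First, a counting condition on the taxonomies decides generic identifiability to within one unit. With analytic densities, it covers arbitrary deterministic splits. Second, under merges and a spectral condition that we verify for broad families of taxonomies, one aggregated message recovers the entities and their number in polynomial time at the parametric rate. Four examples per client suffice, and three do not. Third, when splits are visible at scale $\gamma$, small error $\varepsilon$ requires $\Theta(\gamma^{-1}\log(1/\varepsilon))$ examples per client if the number of clients is unrestricted. The entities may overlap everywhere, and no word needs to be pure.

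## 1 Introduction

Institutions that train a model together rarely share a label set. One may merge two conditions under a single word, while another divides a condition according to a measurement. Anonymous (2027) formalize this situation as federated learning with private taxonomies. Their method, FedLENS, negotiates a bank of latent entities from anonymous prototypes.

Their identifiability theorem assumes separated supports, the correct number of entities, and an initialization near the truth. It also assumes that local clustering has exposed a pure component for every observed entity, a step they identify as difficult. When merged entities overlap, local clustering cannot supply this step, because a single mixture has many decompositions. The underlying question therefore remains: *when do private taxonomies determine the entities behind them, and how much data must each client hold?*

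Our answer uses exclusion between words. Suppose that a linear score measures how much of entity $k$ a word contains. At a client that only merges entities, this score is nonzero on at most one word. Its values on any two words thus have product zero. The server can test this quadratic equation without knowing what either word means. With enough distinct taxonomies, the true entity scores are its only solutions.

We contribute: (1) a combinatorial criterion for global identifiability under deterministic merges and splits, sharp to within one unit; (2) a one-round algorithm for merges that uses the smallest possible number of examples per client and supports learning with the entity labels that nobody observed; and (3) matching upper and lower bounds on the examples per client needed when words are also split.

## 2 Related Work

**Non-identical label spaces.** Private-Set FL and CrowdFed use label resources visible to the server (Breitholtz et al., 2026; He et al., 2026). Fotakis et al. (2021) simulate statistical queries on fine labels from coarse labels, but each coarse label is a known subset of known classes. Grcić et al. (2024) discover fine classes empirically. In our setting the subsets, the classes, and their number are all unknown.

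**Demixing.** Guarantees for unknown mixtures use joint irreducibility (Katz-Samuels et al., 2019), anchor regions (Roberts et al., 2022; Bonnet-Guerrini et al., 2026), independent coordinates within components (Kanamori et al., 2026), or scattering conditions (Fu et al., 2018). Moment methods use groups drawn from one component, or Dirichlet mixing weights (Anandkumar et al., 2014; Vandermeulen & Scott, 2019). We assume none of these. Cohen & Gillis (2019) and Krone & Kubjas (2021) relate unique factorization to sparsity and to counts of zeros. Our count exploits the additional constraint that supports within a client are disjoint, and it allows them to vary with the input.

**Algebraic and polynomial methods.** Linearizing quadratic constraints and then diagonalizing simultaneously is a classical technique (van der Veen & Paulraj, 1996; De Lathauwer et al., 2007). Related linearizations appear in Arora & Ge (2011) and, for binary mixing coefficients, in Coron & Gini (2020) and Kueng & Tropp (2021). Our constraint holds for arbitrary real mixing weights. The three-example obstruction is the rotational ambiguity familiar from independent component analysis (Comon, 1994). For splits, we adapt the pairing of Chebyshev estimators with moment-matching lower bounds used by Wu & Yang (2019).

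## 3 Problem Formulation

A *federation* has linearly independent entity distributions $P_1,\dots,P_K$ on a space $\mathcal X$. The true federation has $K\ge2$. Client $m$ has a prevalence vector $w_m$, a finite vocabulary, and a channel $A_m$. It generates independent examples by

$$z\sim w_m,\qquad x\sim P_z,\qquad y\sim A_m(\cdot\mid z,x), \tag{1}$$

and observes only $(x,y)$. Every entity has positive average prevalence. A client is *deterministic* if $y=g_m(z,x)$ and *merging* if $y=g_m(z)$. Permutations are a special case of merging. The *$n$-example law* is the law of $n$ examples from one randomly chosen client.

Any entity can be subdivided into parts that no client distinguishes, so the appropriate target is the coarsest explanation. Entities $Q_1,\dots,Q_{K'}$ *refine* $P_1,\dots,P_K$ if they can be partitioned into $K$ groups with $P_k$ a convex combination of group $k$. This forces $K'\ge K$. When $K'=K$, the two lists agree up to permutation.

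A word $y$ is *intact* if, for each entity $k$ held by the client, $A_m(y\mid k,\cdot)$ is $P_k$-almost surely zero or $P_k$-almost surely one. Otherwise it is *cut*. Every word of a merging client is intact. The *composition* $u_y\in\mathbb R^K$ of an intact word has entry $w_{mk}$ if the word contains entity $k$, and zero otherwise. Distinct intact words of one client have compositions with disjoint supports.

For estimation, fix an encoder $\phi:\mathcal X\to\mathbb R^d$ with $\|\phi\|\le1$ and $\langle a,\phi\rangle\equiv1$ for a known vector $a$ with $\|a\|\le2$. Appending a constant coordinate and rescaling arranges this. Write

$$c_k=\mathbb E_{P_k}\phi,\qquad C=[c_1,\dots,c_K],\qquad V=\operatorname{range}C.$$

A client's weighted prototype for word $y$ is $p_y=\mathbb E_m[\phi(x)\mathbf 1\{\text{label}=y\}]$. For intact words, $p_y=Cu_y$. Below, $\mathbb E$ also averages over clients.

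**A1 (encoder rank).** The matrix $C$ has rank $K$, with least singular value $\sigma>0$.

**A2 (exclusion gap).** For some $\lambda\in(0,1]$ and every symmetric matrix $B$ with zero diagonal,

$$\mathbb E\sum_{y\ne y'\text{ intact}}(u_y^\top Bu_{y'})^2\ \ge\ \lambda\|B\|_F^2. \tag{2}$$

**A3 (visible splits).** For some $\nu,\gamma\in(0,1]$, we have $\mathbb E\,ww^\top\succeq\nu I$, and every cut word has $\operatorname{dist}(p_y,V)\ge\gamma$.

Theorem 1 uses none of these assumptions, and only Theorem 3 uses A3. Put $\kappa=K/(\sigma\lambda\nu)$, omitting $\nu$ when A3 is not assumed.

## 4 Negotiation by Exclusion

### 4.1 Overview: exclusion as supervision

Let $f_1,\dots,f_K\in V$ be the basis dual to $c_1,\dots,c_K$. For an intact word, $\langle f_k,p_y\rangle=u_{yk}$, so a client that receives the $f_k$ can read off its own taxonomy. For two intact words of one client,

$$p_y^\top(f_kf_k^\top)p_{y'}=u_{yk}u_{y'k}=0. \tag{3}$$

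This equation is linear in $f_kf_k^\top$. Under A2, these $K$ matrices span its symmetric solutions on $V$. The server estimates that span and diagonalizes it.

### 4.2 Anonymous moment messages

Write $\phi_i=\phi(x_i)$ and $v\odot v'=(vv'^\top+v'v^\top)/2$. From four examples, a client forms

$$\phi_1,\qquad \mathbf 1\{y_1=y_2\}\,\phi_1\odot\phi_2,\qquad \mathbf 1\{y_1=y_3\ne y_2=y_4\}\,(\phi_1\odot\phi_2)\otimes(\phi_3\odot\phi_4). \tag{4}$$

Labels enter only through equality tests. The server needs only the three averages $(\hat p,\hat\Sigma,\hat W)$, so secure aggregation applies. For merging clients, their expectations are

$$\bar p=C\,\mathbb Ew,\qquad \Sigma=\mathbb E\sum_{y\text{ intact}}p_yp_y^\top,\qquad W=\mathbb E\sum_{y\ne y'\text{ intact}}(p_y\odot p_{y'})^{\otimes2}. \tag{5}$$

We regard $W$ as an operator on symmetric matrices and replace $\hat W$ by its self-adjoint part.

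### 4.3 Server recovery

**Algorithm 1** Entity recovery

**Require:** $(\hat p,\hat\Sigma,\hat W)$, tolerance $\eta$, failure probability $\delta$

1. Let $\hat K$ be the number of eigenvalues of $\hat\Sigma$ exceeding $\eta$. Project $a,\hat p,\hat\Sigma,\hat W$ onto the corresponding eigenspace and work there.
2. Let $\hat B_1,\dots,\hat B_{\hat K}$ be orthonormal eigenmatrices of $\hat W$ with the smallest eigenvalues.
3. Solve $\hat B_*\hat p=a$ for $\hat B_*$ in their span.
4. Draw $\lceil\log_2(2/\delta)\rceil$ uniform unit vectors $\xi\in\mathbb R^{\hat K}$. Among the matrices $\hat B_*^{-1/2}(\sum_i\xi_i\hat B_i)\hat B_*^{-1/2}$, keep the one with the largest minimum eigenvalue spacing. Let $\hat o_k$ be its unit eigenvectors.
5. Put $\hat r_k=\hat B_*^{1/2}\hat o_k$. Return $\hat f_k=\langle\hat r_k,\hat p\rangle\hat r_k$, the dual basis $\hat c_k$, and $\hat\beta_k=\hat\Sigma^{-1}\hat c_k$.

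The last output estimates $\beta_k=\Sigma^+c_k$, which converts private labels into weights for learning with entity labels.

### 4.4 Filtering cut words

Cut words violate Equation 3. When they are present, a preliminary round estimates $V$ from unlabeled pairs. Each client then uses additional examples to compute two conditionally independent weight vectors $\omega,\omega'$ on its vocabulary. It multiplies its second message by $\omega_{y_1}$ and its third by $\omega_{y_1}\omega'_{y_2}$.

The weights have expectation near one on intact words and near zero on cut words. Only these expectations need to be accurate, so no client has to decide which of its words are cut. Appendix A.6 constructs the weights.

## 5 Main Results

### 5.1 Which taxonomies determine the entities

Consider finitely many deterministic clients, and let $R_m$ be the support of $w_m$. A *pattern* of client $m$ is a map $\pi$ from $R_m$ to its vocabulary that equals $g_m(\cdot,x)$ on a set of inputs of positive $\sum_kP_k$-measure. The nonempty fibers of a pattern are its *blocks*. For $T\subseteq[K]$, define

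$$\rho_m(T)=\dim\operatorname{span}\{\mathbf 1_{S\cap T}: S\text{ a block of client }m\},\qquad D(T)=\sum_m(\rho_m(T)-1)_+. \tag{6}$$

For a merging client, $\rho_m(T)$ is the number of words that meet $T$. Thus $D(T)$ counts the distinctions that the federation draws within $T$.

**Theorem 1 (Global identifiability).** *Fix the entities, the supports $R_m$, and the rules $g_m$.*

*(a) Suppose $D(T)\ge|T|$ whenever $|T|\ge2$. Then the following hold for Lebesgue-almost every choice of prevalences.*

- *If the clients are merging, every merging federation with the same four-example law refines the true entities.*
- *If the entities have real-analytic densities on a connected open subset $\mathcal X$ of Euclidean space, every deterministic federation with analytic densities and the same client distributions refines the true entities.*

*(b) Suppose $D(T)\le|T|-2$ for some $T$, every client holds every entity, and the likelihood ratios between entities are bounded. Then, for every choice of prevalences, a continuum of different $K$-entity federations has the same rules and client distributions. Their densities are analytic if the true ones are.*

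Part (a) identifies both the entities and their number. Both outcomes occur in the remaining boundary case (Appendix A.3).

For example, let each of $M$ clients assign every entity to one of two words by a fair coin. If $M\ge K$, part (a) applies with probability at least $1-K^42^{-K/2}$, although a typical word merges half of all entities. If $M\le K-2$, the count in part (b) always holds.

Splits can lower the number of clients dramatically. Suppose a client holds all entities and uses $y=\mathbf 1\{x^{(1)}>t_z\}$, with distinct thresholds $t_k$ and analytic densities on all of Euclidean space. Its blocks include a maximal chain of subsets, so $\rho_m(T)=|T|$. Two such clients satisfy part (a) for every $K$.

### 5.2 Efficient recovery under merges

Suppose the data consist of $N$ independent quadruples, each from one fixed or randomly drawn client. Large clients may contribute many quadruples, and $\mathbb E$ weights clients accordingly. Put

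$$\eta_N=3\sqrt{\log(8/\delta)/N}.$$

**Theorem 2 (Four examples are necessary and sufficient).** *Let the clients be merging, assume A1–A2, and let $N\ge\kappa^{O(1)}\log(8/\delta)$.*

*(a) Algorithm 1 with tolerance $\eta_N$ runs in polynomial time. With probability at least $1-\delta$, it returns $\hat K=K$ and, up to one permutation,*

$$\max_k\big(\|\hat c_k-c_k\|+\|\hat f_k-f_k\|+\|\hat\beta_k-\beta_k\|\big)\le\kappa^{O(1)}\eta_N.$$

*(b) Let $\hat P_k(h)$ be the average over quadruples of $\mathbf 1\{y_1=y_2\}\langle\hat\beta_k,\phi_2\rangle h(x_1)$. For any countable class $\mathcal H$ of measurable functions into $[-1,1]$, with probability at least $1-2\delta$,*

$$\max_k\sup_{h\in\mathcal H}\big|\hat P_k(h)-\mathbb E_{P_k}h\big|\le\kappa^{O(1)}\big(\mathfrak R_N(\mathcal H)+\eta_N\big).$$

*Here $\mathfrak R_N$ is the expected absolute Rademacher average over the $N$ first examples.*

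*(c) Two merging federations satisfying A1–A2, with $K=3$ and no entity in common, have the same three-example law.*

Taking $h$ in part (b) to be a classifier's loss for label $k$ gives empirical risk minimization for the unobserved entity labels. The bound is the usual supervised one up to the factor $\kappa^{O(1)}$. The classifier need not use the encoder $\phi$.

The protocol also admits differential privacy. Replacing one quadruple moves the concatenated averages by at most $2\sqrt3/N$. For fixed dimension, confidence, and privacy parameters, the Gaussian mechanism (Dwork & Roth, 2014) therefore adds only $O(1/N)$ to the tolerance in part (a).

The next result verifies A2 without any randomness in the taxonomies. A client *separates* two entities if it holds both and gives them different words.

**Proposition 1 (Positive exclusion gap).** *Consider merging clients.*

*(a) Suppose a finite federation has at most $s$ entities per word and every pair is separated by at least $2s^2\log K$ clients. Then A2 holds for almost every choice of prevalences.*

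*(b) Let $(g,w^0)$ have any joint law, and let $w_k\propto w_k^0\zeta_k$. Suppose the $\zeta_k\in(0,2]$ are independent of one another and of $(g,w^0)$, with mean one and variance at least $\tau^2$. Then Equation 2 holds with*

$$\lambda=\frac{\tau^4}{16}\min_{i\ne j}\mathbb E\big[(w_i^0w_j^0)^2\,\mathbf 1\{g(i)\ne g(j)\}\big].$$

Under perturbed prevalences, it is thus enough that each pair of entities be separated by a positive fraction of clients. If a pair is never separated, it has $D(T)=0$, which is the obstruction in Theorem 1(b).

### 5.3 The statistical cost of splits

**Theorem 3 (Examples per client under splits).** *Let clients with arbitrary channels be drawn independently from a population satisfying A1–A3, and let $\varepsilon\in(0,1)$.*

*(a) Given $\gamma,\kappa,\varepsilon,\delta$, a two-round protocol recovers $K$, and all $c_k$ and $f_k$ to error $\varepsilon$ up to permutation, with probability at least $1-\delta$. It can use $n$ examples from each of $M$ clients with either*

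$$n=O\big(\gamma^{-1}\log(\kappa/\varepsilon)\big),\qquad M=(\kappa/\varepsilon)^{O(1/\gamma)}\log(8/\delta),$$

*or*

$$n=O\big(\gamma^{-2}\log(\kappa/\varepsilon)\big),\qquad M=\kappa^{O(1)}(\varepsilon^{-2}+\gamma^{-2})\log(8/\delta).$$

*Its running time is polynomial in $M,n,d$.*

*(b) For every $\gamma\le1/16$ and $n\ge1$, two such populations with $K=2$ and $\kappa=O(1)$ have the same $n$-example law, while their entity means are at distance at least $e^{-9\gamma n}/(14n)$. Consequently, for $\varepsilon\le(\gamma/28)^2$, attaining error $\varepsilon$ with probability above $1/2$ requires*

$$n\ge\frac{\log(1/\varepsilon)}{20\gamma},$$

*whatever the number of clients.*

### 5.4 Scope and validity

All results assume that clients share the entity distributions. Estimation also requires $d\ge K$, and the third message has $O(d^4)$ entries. We have not optimized the powers of $\kappa$. The efficient algorithm can need more clients than identifiability does: with two-word vocabularies, A2 requires at least $\binom K2$ clients.

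Theorem 1 allows every word to be cut but gives no rate. Theorem 3 requires some intact words, and its lower bound uses stochastic splits. Some label shift is unavoidable for general channels, because a single entity explains any federation whose input marginals all agree. Our guarantees concern the protocol of Section 4 and do not analyze FedLENS's transport iteration.

## 6 Conclusion

The distinctions that clients draw in their own vocabularies can determine entities that no client ever isolates. A count of these distinctions locates the identifiability threshold to within one unit. Under an exclusion gap, merges can be undone from four examples per client, while visible splits raise the requirement to $\Theta(\gamma^{-1}\log(1/\varepsilon))$. Efficient recovery at the counting threshold remains open.

## A Detailed Theory and Proofs

### A.1 Notation and standard tools

We write $P(h)=\mathbb E_Ph$, and $x\lesssim y$ when $x\le\kappa^{O(1)}y$ with an absolute exponent. Since $\kappa\ge2$, this notation absorbs constants. The symbols $\circ$ and $\oslash$ denote entrywise multiplication and division. Unmarked matrix norms are operator norms.

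**Concentration.** Consider $N$ independent Euclidean vectors of norm at most $\Lambda$. A variance bound and McDiarmid's inequality show that, with probability at least $1-\delta'$, their average is within

$$\Lambda\big(1+\sqrt{2\log(1/\delta')}\big)/\sqrt N \tag{7}$$

of its expectation. For $\delta'=\delta/8$, this is at most $\Lambda\eta_N$.

**Perturbation.** Suppose $r$ consecutive eigenvalues of a symmetric matrix $H$ are separated from the others by $g$. For symmetric $\hat H$, any orthonormal basis of the corresponding eigenspace is within $2^{3/2}\sqrt r\|\hat H-H\|/g$, in Frobenius norm, of such a basis for $H$ (Davis–Kahan; Yu et al., 2015). We also use the Lipschitz bounds $g^{-2}$ for inversion when singular values are at least $g$, and $1/(2\sqrt g)$ for the square root on matrices $\succeq gI$.

**Polynomials.** For $0<\alpha<1$, the Chebyshev polynomial $\mathsf T_\ell$ satisfies

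$$\frac12\Big(\frac{1+\alpha}{1-\alpha}\Big)^\ell\le\mathsf T_\ell\Big(\frac{1+\alpha^2}{1-\alpha^2}\Big)\le\Big(\frac{1+\alpha}{1-\alpha}\Big)^\ell. \tag{8}$$

If a polynomial of degree at most $\ell$ is bounded by one on $[\alpha^2,1]$, its absolute value at zero is at most the middle expression. Bernstein's inequality states that a polynomial $F$ of degree at most $n$, bounded by one on $[-\frac12,\frac12]$, has $|F'(s)|\le n/\sqrt{1/4-s^2}$ inside that interval (Borwein & Erdélyi, 1995).

### A.2 Global identifiability

Call $f\in\mathbb R^K$ *exclusive* if, for every client $m$ and each of its patterns, $\sum_{k\in S}w_{mk}f_k\ne0$ for at most one block $S$ of that pattern. Coordinate vectors are exclusive.

**Lemma 1 (Exclusive vectors).** *If $D(T)\ge|T|$ whenever $|T|\ge2$, then for almost every choice of prevalences, every exclusive vector has at most one nonzero entry.*

*Proof.* Rescaling any $w_m$ preserves exclusivity. We may therefore let $w_m$ range over the positive orthant of $\mathbb R^{R_m}$.

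Fix $T$ with $|T|\ge2$, and designate one exceptional block in each pattern of each client. Let $L_m\subseteq\mathbb R^{R_m}$ consist of the vectors whose sum over $S\cap T$ vanishes for every nonexceptional block $S$ of every pattern. These indicators $\mathbf 1_{S\cap T}$, together with $\mathbf 1_{R_m\cap T}$, span the space in Equation 6. Hence

$$\operatorname{codim}L_m\ge(\rho_m(T)-1)_+.$$

Suppose $f$ has support exactly $T$ and its weighted sums vanish on all nonexceptional blocks. Scale it so that a fixed entry in $T$ equals one, and let $\tilde f$ be $f$ with its zeros replaced by ones. Then $v_m=w_m\circ\tilde f|_{R_m}$ belongs to $L_m$. Thus $(w_m)_m$ lies in the image of the smooth map

$$(f,(v_m)_m)\longmapsto\big(v_m\oslash\tilde f|_{R_m}\big)_m.$$

Its domain has dimension at most

$$|T|-1+\sum_m|R_m|-D(T)<\sum_m|R_m|,$$

so its image has measure zero. There are finitely many choices of $T$ and of exceptional blocks. □

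**Lemma 2 (Coarsest explanation).** *Suppose every exclusive vector of a finite merging federation has at most one nonzero entry. Then every merging federation with the same four-example law refines its entities.*

*Proof.* Let the second federation have entities $Q_j$. Linear independence gives bounded functions $h_l,q_j$ with $P_k(h_l)=\mathbf 1\{k=l\}$ and $Q_i(q_j)=\mathbf 1\{i=j\}$.

Put $G=\mathbb E\sum_yu_yu_y^\top$ in the first federation. A vector in $\ker G$ is exclusive and hence is a multiple of a coordinate vector. Since every $G_{kk}>0$, the matrix $G$ is invertible. The signed measure

$$E\longmapsto\mathbb E\big[\mathbf 1\{x_1\in E,\ y_1=y_2\}\,h_l(x_2)\big]$$

equals $\sum_kG_{kl}P_k$. Computed in the second federation, it lies in the span of the $Q_j$. Inverting $G$ gives $P_k=\sum_jF_{jk}Q_j$, where $F_{jk}=P_k(q_j)$.

Let $F_j$ be row $j$ of $F$. In the first federation,

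$$\mathbb E\Big[\mathbf 1\{y_1=y_3\ne y_2=y_4\}\prod_{i=1}^4q_j(x_i)\Big]=\mathbb E\sum_{y\ne y'}\langle F_j,u_y\rangle^2\langle F_j,u_{y'}\rangle^2.$$

In the second federation the left side vanishes, because at most one word per client contains $Q_j$. Thus $F_j$ is exclusive, and $F_j=t_je_{k(j)}$.

Finally, $t_j\mathbb Ew_{k(j)}=\mathbb Eq_j(x_1)$ is the average prevalence of $Q_j$, so $t_j>0$. Therefore $P_k=\sum_{j:k(j)=k}t_jQ_j$. Comparing total masses shows that this is a convex combination. □

*Proof of Theorem 1(a).* The merging case follows from Lemmas 1 and 2.

In the analytic case, mark the competing federation with primes. For each client $m$ and pattern $\pi$, some pattern $\pi'$ of the competing client holds simultaneously with $\pi$ on a set of positive Lebesgue measure. Almost everywhere on that set, equality of the client distributions gives the density identities

$$\sum_{k:\pi(k)=y}w_{mk}P_k(x)=\sum_{j:\pi'(j)=y}w'_{mj}P'_j(x)\qquad\text{for every }y.$$

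An analytic function on a connected open set that vanishes on a set of positive measure vanishes everywhere. The identities therefore hold on all of $\mathcal X$.

Form two merging federations indexed by the pairs $(m,\pi)$, with clients $(w_m,\pi)$ and $(w'_m,\pi')$ respectively. They have equal client distributions. The first has the same exclusive vectors as the original federation, so Lemmas 1 and 2 apply. □

### A.3 Sharpness of the count

*Proof of Theorem 1(b).* Fix $k\in T$. We seek a nonzero vector $v$ supported on $T\setminus\{k\}$ such that

$$\sum_{j\in S}w_{mj}v_j=0\quad\text{for every client }m\text{ and each of its blocks }S\not\ni k. \tag{9}$$

The indicators of these blocks vanish at $k$, whereas the span in Equation 6 contains $\mathbf 1_T$. Client $m$ therefore imposes at most $\rho_m(T)-1$ independent constraints. There are at most $|T|-2$ constraints on $|T|-1$ unknowns, so $v$ exists.

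For small $t$, set $Q_k=P_k$ and $w'_{mk}=w_{mk}+t\langle v,w_m\rangle$. For $j\ne k$, set

$$Q_j=\frac{P_j-tv_jP_k}{1-tv_j},\qquad w'_{mj}=(1-tv_j)w_{mj}.$$

The $Q_j$ are linearly independent, and bounded likelihood ratios make them probability distributions. Each $w'_m$ is a positive probability vector.

Equation 9 gives $\sum_{j\in S}w'_{mj}Q_j=\sum_{j\in S}w_{mj}P_j$ for every block not containing $k$. The same identity holds for $S=[K]$, and hence for the remaining block of each pattern. Keeping the rules $g_m$ thus preserves every client distribution. Since $v\ne0$, varying $t$ gives a continuum of different entity sets. □

**The boundary case.** One client that names every entity has $D(T)=|T|-1$, and Lemma 2 gives identifiability.

Two clients with partitions $\{12\mid3\}$ and $\{1\mid23\}$ also have $D(T)\ge|T|-1$. Put $t=w_{12}w_{23}/(w_{11}w_{22})$. With bounded likelihood ratios, $P_1\ge tP_3$ on an open set of prevalences. On this set, entities proportional to

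$$P_1-tP_3,\qquad w_{22}P_2+w_{23}P_3,\qquad P_3$$

explain the same clients through the partitions $\{12\mid3\}$ and $\{13\mid2\}$.

**Random binary taxonomies.** It suffices to consider $M=K$. If $|T|=t\ge2$ and $D(T)<t$, then at least $K-t+1$ clients give all of $T$ one word. Put $i=\min(t-1,K-t+1)\ge1$. The probability that some set of size $t$ fails is at most

$$\binom Kt\binom K{t-1}2^{-(t-1)(K-t+1)}\le\big(K^32^{-K/2}\big)^i.$$

Summing over $t$ gives the bound in Section 5.1 whenever that bound is nontrivial. Conversely, $D([K])\le M$ for any binary merging taxonomies.

### A.4 The exclusion gap

*Proof of Proposition 1.* (a) Assumption A2 holds exactly when the matrices $u_y\odot u_{y'}$ span the symmetric matrices with zero diagonal. This means that some maximal minor, a polynomial in the prevalences, is nonzero. The condition is unchanged by rescaling a client's prevalences. It therefore suffices to find one real assignment that satisfies it.

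Independently in each word, choose a uniformly random entity and give it weight one. Give the other entities weight zero. A client separating $i$ and $j$ then contributes $e_i\odot e_j$ with probability at least $s^{-2}$. The probability of missing some pair is at most $\binom K2e^{-2\log K}<1$.

(b) Condition on $(g,w^0)$, and let $S,S'$ be the blocks of distinct words $y,y'$. Since $\langle w^0,\zeta\rangle\le2$,

$$(u_y^\top Bu_{y'})^2\ge\frac1{16}\Big(\sum_{i\in S,\,j\in S'}B_{ij}w_i^0w_j^0\zeta_i\zeta_j\Big)^2.$$

Expand the sum in the centered variables $\zeta_i-1$. The products $(\zeta_i-1)(\zeta_j-1)$ are orthogonal to one another and to all terms of lower degree. The conditional expectation of the right side is thus at least

$$\frac{\tau^4}{16}\sum_{i\in S,\,j\in S'}B_{ij}^2(w_i^0w_j^0)^2.$$

Sum over ordered pairs of words and average over $(g,w^0)$. □

### A.5 Stable recovery

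Put $\bar w=\mathbb Ew$ and $G=\mathbb E\sum_{y\text{ intact}}u_yu_y^\top$, so that $\Sigma=CGC^\top$. The next two lemmas allow arbitrary channels.

**Lemma 3 (Entity mass).** *Under A2, $G\succeq(\lambda/4)I$ and $\bar w_k\ge\lambda/4$ for every $k$.*

*Proof.* Let $v$ be a unit vector, and choose $j$ minimizing $|v_j|$. Let $B$ be the off-diagonal part of $ve_j^\top+e_jv^\top$. Then $\|B\|_F^2=2(1-v_j^2)\ge1$. Disjointness of supports gives

$$u_y^\top Bu_{y'}=\langle v,u_y\rangle u_{y'j}+u_{yj}\langle v,u_{y'}\rangle.$$

Square, sum over pairs, and use $\sum_yu_{yj}^2\le1$. Equation 2 yields $\lambda\le4v^\top Gv$. Finally, $\bar w_k\ge G_{kk}$. □

**Lemma 4 (Stability).** *Assume A1–A2. There is an absolute constant $c_0$ with the following property. Suppose $(\hat p,\hat\Sigma,\hat W)$ are each within $\eta\le\kappa^{-c_0}$ of the moments in Equation 5. Then, with probability at least $1-\delta/2$, Algorithm 1 returns $\hat K=K$ and the error in Theorem 2(a) is at most $\kappa^{c_0}\eta$.*

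*Proof.* Put $g=\sigma^2\lambda/4$. We compare each step with its exact counterpart.

*Step 1.* By Lemma 3, $\Sigma$ has rank $K$ and its nonzero eigenvalues are at least $g>2\eta$. Weyl's inequality gives $\hat K=K$. By Davis–Kahan, the computed orthonormal basis is within $\lesssim\eta$ of an orthonormal basis of $V$. Express exact quantities in the latter basis and computed quantities in the former. The matrix $C$ is now $K\times K$, with singular values in $[\sigma,\sqrt K]$, and all projected inputs have error $\lesssim\eta$.

*Step 2.* Define

$$\mathcal E=\operatorname{span}\{f_kf_k^\top\}=\{B:C^\top BC\text{ is diagonal}\}.$$

Equation 3 shows that $W$ vanishes on $\mathcal E$. For any symmetric $B$, disjointness and A2 give

$$\langle B,WB\rangle\ge\lambda\|\operatorname{offdiag}(C^\top BC)\|_F^2\ge\lambda\sigma^4\operatorname{dist}_F(B,\mathcal E)^2.$$

Thus $\ker W=\mathcal E$, and the spectral gap is at least $\lambda\sigma^4$. There is consequently an orthonormal basis $(B_i)$ of $\mathcal E$ with $\|\hat B_i-B_i\|_F\lesssim\eta$.

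*Step 3.* For $B=\sum_kb_kf_kf_k^\top$, we have $B\bar p=C^{-\top}(b\circ\bar w)$ and $\|b\|=\|C^\top BC\|_F\ge\sigma^2\|B\|_F$. The map $B\mapsto B\bar p$ from $\mathcal E$ to $\mathbb R^K$ therefore has least singular value at least $g/\sqrt K$. Since $C^\top a=\mathbf 1$, the exact solution of $B\bar p=a$ is

$$B_*=\sum_k\frac{f_kf_k^\top}{\bar w_k}=\Big(\sum_k\bar w_kc_kc_k^\top\Big)^{-1},\qquad I\preceq B_*\preceq g^{-1}I.$$

It follows that the computed system is invertible, $\hat B_*$ is positive definite, and $\|\hat B_*^{\pm1/2}-B_*^{\pm1/2}\|\lesssim\eta$.

*Step 4.* The $K$ vectors $o_k=B_*^{-1/2}f_k/\sqrt{\bar w_k}$ satisfy $\sum_ko_ko_k^\top=I$, so they are orthonormal. Hence

$$B_*^{-1/2}\Big(\sum_i\xi_iB_i\Big)B_*^{-1/2}=\sum_k(L\xi)_k\,o_ko_k^\top$$

for a square matrix $L$. Taking Frobenius norms shows that $\|L\xi\|\ge g\|\xi\|$.

For standard Gaussian $\xi$, each difference $(L\xi)_i-(L\xi)_j$ has standard deviation at least $g$. Its absolute value is below $g/(2K^2)$ with probability at most $1/(2K^2)$. Also, $\|\xi\|>2\sqrt K$ has probability at most $1/4$. A uniform unit vector therefore gives spacing at least $g/(4K^{5/2})$ with probability at least $1/2$.

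Some trial achieves this spacing with probability at least $1-\delta/2$. Computed and exact matrices differ by $\lesssim\eta$ for every unit $\xi$. By Weyl's inequality, the selected trial then has exact spacing at least $g/(8K^{5/2})$. Davis–Kahan gives $\|\hat o_k-o_k\|\lesssim\eta$ up to signs and permutation.

*Step 5.* We have $r_k=B_*^{1/2}o_k=f_k/\sqrt{\bar w_k}$ and $\langle r_k,\bar p\rangle=\sqrt{\bar w_k}$. Thus $\langle r_k,\bar p\rangle r_k=f_k$, and this expression is unchanged by the sign of $r_k$. The remaining operations invert $[f_1,\dots,f_K]=C^{-\top}$ and $\Sigma$, whose least singular values are at least $K^{-1/2}$ and $g$. All output errors are therefore $\lesssim\eta$, also after mapping back to $\mathbb R^d$.

Each step required only that $\eta$ be below a fixed negative power of $\kappa$, so one constant $c_0$ suffices. □

*Proof of Theorem 2.* (a) Every message in Equation 4 has Euclidean norm at most one. By Equation 7, all three errors are at most $\eta_N$ with probability at least $1-3\delta/8$. Apply Lemma 4. The algorithm consists of linear algebra in dimension at most $d^2$.

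(b) We have $\langle\beta_k,p_y\rangle=(G^{-1}u_y)_k$, and hence

$$\mathbb E\big[\mathbf 1\{y_1=y_2\}\langle\beta_k,\phi_2\rangle h(x_1)\big]=\mathbb E\sum_y(G^{-1}u_y)_k\sum_ju_{yj}P_j(h)=P_k(h).$$

Replacing $\hat\beta_k$ by $\beta_k$ changes $\hat P_k(h)$ by at most $\|\hat\beta_k-\beta_k\|$, uniformly in $h$. After this replacement, the summands are independent and the multipliers of $h(x_1)$ are bounded by $\|\beta_k\|\le4/(\sigma^2\lambda)$. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991) bound the expected uniform deviation by $\lesssim\mathfrak R_N(\mathcal H)$. McDiarmid's inequality and a union bound over $k$ add $\lesssim\eta_N$.

(c) Let $\mathcal X=\{1,2,3\}$, let $\phi(x)=e_x$, and let $U$ be the uniform distribution. Put

$$P_k=(U+\delta_k)/2,\qquad Q_k=2U-P_k,$$

where $\delta_k$ is the point mass at $k$. These are the permutations of $(\frac23,\frac16,\frac16)$ and $(0,\frac12,\frac12)$, so both lists satisfy A1.

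Use eight clients indexed by $s\in\{\pm1\}^3$, with uniform prevalences and $g(k)=s_k$. Then $u_\pm=(\mathbf 1\pm s)/6$ and

$$u_+^\top Bu_-=(\mathbf 1^\top B\mathbf 1-s^\top Bs)/36.$$

For $B$ with zero diagonal, $s^\top Bs$ has variance $2\|B\|_F^2$. Hence A2 holds with $\lambda=1/324$.

Client $s$ assigns word $y$ the input measure $\frac12U+\frac y6\sum_ks_kP_k$. In a product of three such measures, averaging over $s$ removes the terms of odd degree. What remains depends only on $U$ and $\sum_kP_k\otimes P_k$. The $Q_k$ also average to $U$, and direct expansion gives $\sum_kQ_k\otimes Q_k=\sum_kP_k\otimes P_k$. □

### A.6 Recovery with cut words

*Proof of Theorem 3(a).* Put $\eta=\varepsilon\kappa^{-c_0}$. By Lemma 4, it suffices to estimate the moments in Equation 5 to error $\eta$ with probability at least $1-\delta/2$.

*First round.* Half of the clients send $\phi_1\odot\phi_2$. Its expectation is $C\,\mathbb E[ww^\top]C^\top$, which has range $V$ and nonzero eigenvalues at least $\sigma^2\nu$. The server keeps the empirical eigenvalues exceeding $\eta_{M/2}$ and broadcasts the projector $\hat\Pi$ onto the complementary eigenspace.

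For the stated values of $M$, Equation 7 and Davis–Kahan give

$$e_V:=\|\hat\Pi-\Pi_{V^\perp}\|\lesssim\eta_{M/2},\qquad e_V\le\gamma/8,$$

with probability at least $1-\delta/8$. Condition on such a first round. Intact words then have $\|\hat\Pi p_y\|\le e_V$, and cut words have $7\gamma/8\le\|\hat\Pi p_y\|\le1$.

*Second round.* The remaining clients send the weighted messages of Section 4.4. Suppose both weight vectors satisfy

$$|\omega_y|\le\Lambda,\qquad \big|\mathbb E[\omega_y\mid\text{client}]-\mathbf 1\{y\text{ intact}\}\big|\le b,$$

where $b\le1\le\Lambda$. Given the client, the weight vectors and the quadruple are independent. Since $\sum_y\|p_y\|\le1$, the expected messages are within $3b$ of Equation 5. By Equation 7, with probability at least $1-3\delta/8$, every total error is at most

$$3b+\Lambda^2\eta_{M/2}. \tag{10}$$

*Polynomial weights.* Put $\alpha=\gamma/2$ and $\ell=\lceil\gamma^{-1}\log(24/\eta)\rceil$. Define

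$$\Psi(t)=\frac{\mathsf T_\ell\big((1+\alpha^2-2t)/(1-\alpha^2)\big)}{\mathsf T_\ell\big((1+\alpha^2)/(1-\alpha^2)\big)}=\prod_{i=1}^\ell\Big(1-\frac t{t_i}\Big).$$

Its roots $t_i$ lie in $[\alpha^2,1]$. Equation 8 gives $|\Psi|\le2e^{-\gamma\ell}\le\eta/12$ on that interval. The product form gives $|\Psi(t)-1|\le\ell t/\alpha^2$ on $[0,\alpha^2]$.

From the $i$th of $\ell$ fresh pairs of examples, with inputs $x,x'$, the client computes

$$Z_{iy}=\mathbf 1\{\text{both labels equal }y\}\,\langle\phi(x),\hat\Pi\phi(x')\rangle.$$

It sets $\omega_y=\prod_i(1-Z_{iy}/t_i)$. Given the client, each $Z_{iy}$ has mean $\|\hat\Pi p_y\|^2$, so $\omega_y$ has mean $\Psi(\|\hat\Pi p_y\|^2)$. Since $|Z_{iy}|\le1$ and $\alpha\le1/2$,

$$|\omega_y|\le\Psi(-1)\le\mathsf T_\ell(13/3)\le9^\ell.$$

We may therefore take $\Lambda=9^\ell$ and $b=\eta/12+4\ell e_V^2/\gamma^2$. Each of $\kappa$, $1/\eta$, and $1/\gamma$ is at most $e^{O(\ell)}$. Thus $M=e^{O(\ell)}\log(8/\delta)$ makes Equation 10 at most $\eta$. The two weight vectors and the quadruple use $4\ell+4$ examples.

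*Threshold weights.* Alternatively, let $\hat p_y$ be the empirical weighted prototype from $n_0$ fresh examples, and put $\omega_y=\mathbf 1\{\|\hat\Pi\hat p_y\|\le\gamma/2\}$. This differs from the indicator of intactness only if $\|\hat p_y-p_y\|\ge3\gamma/8$. By Equation 7, some $n_0=O(\gamma^{-2}\log(6/\eta))$ gives $b=\eta/6$ and $\Lambda=1$. Both Equation 10 and the first-round requirement are then met with $M=\kappa^{O(1)}(\varepsilon^{-2}+\gamma^{-2})\log(8/\delta)$. □

### A.7 Lower bound with cut words

*Proof of Theorem 3(b).* Let $\mathcal X=\{\pm1\}^2$ and $\phi(x)=(1,x^{(1)},x^{(2)})/\sqrt3$. For $\theta\in[\frac14,\frac38]$, take the entities

$$P_\pm^\theta(x)=(1\pm\theta x^{(1)})/4.$$

Their means are $(1,\pm\theta,0)/\sqrt3$, so $V$ does not depend on $\theta$. Consider client distributions

$$J_{s,r}(x,y)=\big(1+syx^{(1)}+ryx^{(2)}\big)/8,\qquad y\in\{\pm1\}.$$

The distribution $J_{\theta,0}$ belongs to a client with equal prevalences that names both entities.

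Let $\Omega=\{(s,r):|s|\le\frac12,\ 4\gamma\le|r|\le\frac12\}$. For $(s,r)\in\Omega$ and every $\theta$, the distribution $J_{s,r}$ arises from equal prevalences and the channel $A(y\mid k,x)=4J_{s,r}(x,y)$. Both of its words have $\operatorname{dist}(p_y,V)=|r|/(2\sqrt3)\ge\gamma$.

Let $F(s,r)$ be a polynomial of degree at most $n$ with $|F|\le1$ on $\Omega$. Fix $|s|\le\frac12$. The even part of $F$ in $r$ is a polynomial of degree at most $n/2$ in $4r^2$, bounded by one on $[(8\gamma)^2,1]$. Since $8\gamma\le\frac12$, Equation 8 gives

$$|F(s,0)|\le\Big(\frac{1+8\gamma}{1-8\gamma}\Big)^{n/2}\le e^{9\gamma n}.$$

Bernstein's inequality then gives $|\partial_sF(s,0)|\le4ne^{9\gamma n}$ on $[\frac14,\frac38]$. Put

$$\theta_0=\frac14,\qquad\theta_1=\frac14+\frac{e^{-9\gamma n}}{8n}.$$

The functional $F\mapsto F(\theta_0,0)-F(\theta_1,0)$ on these polynomials has norm at most $1/2$ with respect to the supremum norm on $\Omega$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\mu_+-\mu_-$ on $\Omega$ with total variation at most $1/2$. Taking $F=1$ shows that $\mu_+$ and $\mu_-$ have equal mass, at most $1/4$.

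Every entry of $J_{s,r}^{\otimes n}$ is a polynomial of degree at most $n$. Therefore

$$J_{\theta_0,0}^{\otimes n}+\int J_{s,r}^{\otimes n}\,d\mu_-=J_{\theta_1,0}^{\otimes n}+\int J_{s,r}^{\otimes n}\,d\mu_+.$$

The two sides describe unnormalized client populations with entities $P_\pm^{\theta_0}$ and $P_\pm^{\theta_1}$ respectively. To each, add unit mass on each of two one-word clients with input distributions $(1\pm x^{(1)}/8)/4$. Their prevalences are $(\frac12\pm\frac1{16\theta},\frac12\mp\frac1{16\theta})$. Normalize by the common total mass, which is at most $13/4$.

The resulting populations have the same $n$-example law. In both, $\sigma=\theta\sqrt{2/3}$, the client that names both entities gives $\lambda\ge1/52$, and the one-word clients bound $\nu$ below by an absolute constant. Thus A1–A3 hold with $\kappa=O(1)$. The entity means of the two populations are at distance at least

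$$\frac{\theta_1-\theta_0}{\sqrt3}\ge\frac{e^{-9\gamma n}}{14n}.$$

Any estimator has the same output distribution under the two populations. If it attains error $\varepsilon$ with probability above $1/2$ under both, the two success events intersect. Using $n\le e^{\gamma n}/\gamma$, we obtain

$$2\varepsilon\ge\frac{e^{-9\gamma n}}{14n}\ge\frac{\gamma e^{-10\gamma n}}{14}.$$

For $\varepsilon\le(\gamma/28)^2$, this implies $e^{10\gamma n}\ge\varepsilon^{-1/2}$, which is the claimed bound. □
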